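# Efficient Inference under Nonmonotone Missingness Can Require Nearly Exponentially Many Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Restricted ANOVA hierarchY (RAY) estimator of Xu, Testa, Lei and Roeder is efficient when data are missing completely at random, the $p$ modalities are independent, and the observed patterns are closed under intersection. Closing a pattern family can introduce about $2^p$ regressions. We show that no selection or truncation scheme avoids this cost in general.

We consider all estimators of a mean that access the target function through exact regressions, on arbitrary subsets of modalities, under an independent reference law. Risk is measured in the worst case over targets and over a shrinking neighborhood of that law. For every $\delta\in(0,1)$ we construct a design with polynomially many patterns, each missing a bounded number of modalities, and an inverse-polynomial complete-case probability $\varepsilon$. On a class of targets, $2^p$ regression evaluations per unit give asymptotic risk at most $\varepsilon^{-\delta}$. With $2^{p^{1-\delta}}$ evaluations per unit, the minimax risk is $(1-o(1))/\varepsilon$, which complete-case analysis already attains.

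For $K$ incomplete patterns and $2^{-cK}\le\varepsilon\le K^{-2}$, we show that the worst-case cost of near-efficiency is $2^{\Theta(\sqrt{K\log(1/\varepsilon)})}$ evaluations per unit. We also prove an exact converse and a quasi-polynomial converse to the intersection-closure condition.

## 1 Introduction

When different units record different subsets of variables, regressions of the target on the recorded variables can recover information from the incomplete units. Xu, Testa, Lei and Roeder (2025) combine such regressions by inclusion–exclusion to obtain the RAY estimator. They bound its loss of efficiency by a correlation term, which vanishes for independent modalities, and a structural term, which vanishes for intersection-closed pattern families. They leave open whether the second condition is necessary. They also suggest that truncating the hierarchy, or selecting its informative components, could make the method scale to many modalities.

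This paper gives limits on such improvements. We work at an independent law and supply every regression exactly. Any remaining difficulty therefore comes from the pattern family.

**Full data and target.** Let $Z=(Z_1,\dots,Z_p)\in[0,1]^p$ have law $P$, and let the target be $\theta=\mathbb E_Pf(Z)$. The *reference law* $P_0$ is uniform on $[0,1]^p$, and $f\in L^2(P_0)$. For $s\subseteq[p]$ write
$$\mathcal A_sf=\mathbb E_{P_0}[f\mid Z_s],\qquad \theta_0=\mathcal A_\emptyset f,\qquad \bar f=f-\theta_0 .$$
Our upper bounds hold, with the same proofs, for any product reference law.

**Missing-data design.** We observe $N$ independent copies of $(R,Z_R)$, where the pattern $R\subseteq[p]$ is independent of $Z$ (MCAR). The *design* is the known law $\pi_r=\mathbb P(R=r)$. Its support $\mathcal Q$ consists of $[p]$ and $K$ incomplete patterns. Put
$$\varepsilon=\pi_{[p]}>0,\qquad \lambda_u=\mathbb P(R\supseteq u).$$
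The *closure* $\overline{\mathcal Q}$ is the set of nonempty intersections of members of $\mathcal Q$. The family is *intersection-closed* if $\overline{\mathcal Q}\subseteq\mathcal Q$.

**Efficiency bound.** Let $\mathcal M=\sum_r\pi_r\mathcal A_r$. In the Hoeffding decomposition $L^2(P_0)=\bigoplus_u\mathcal H_u$, the operator $\mathcal A_s$ acts on $\mathcal H_u$ as the scalar $\mathbb I(u\subseteq s)$, and $\mathcal M$ acts as $\lambda_u$. The nonparametric efficiency bound at $P_0$ (Robins, Rotnitzky and Zhao, 1994) is
$$V(f)=\langle\bar f,\mathcal M^{-1}\bar f\rangle=\sum_{u\ne\emptyset}\frac{\|f_u\|^2}{\lambda_u},$$
where $f_u$ is the component of $f$ in $\mathcal H_u$. It lies between $\|\bar f\|^2$ and the complete-case variance $\|\bar f\|^2/\varepsilon$.

**Estimators with a regression budget.** An estimator knows $P_0$ and the design. It accesses $f$ only through *calls*: a call submits a set $s\subseteq[p]$ and a point $z_s$, and receives $\mathcal A_sf(z_s)$ exactly. Taking $s=[p]$ evaluates $f$ itself. An estimator has *budget* $m$ if it makes at most $mN$ calls in total. Calls may be randomized and adaptive, and need not be made at data points. Other computation is unrestricted. With exact regressions, RAY and adaptive RAY have budget at most $K+1$.

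**Definition 1.** Let
$$\mathcal F(v)=\{f:\|\bar f\|\le1,\ V(f)\le v\},\qquad \mathcal N_N=\{P:|dP/dP_0-1|\le N^{-1/3}\}.$$
The minimax risk at budget $m$ is
$$\mathcal R_m(v)=\liminf_{N\to\infty}\ \inf_{\hat\theta\text{ of budget }m}\ \sup_{f\in\mathcal F(v)}\ \sup_{P\in\mathcal N_N}N\,\mathbb E(\hat\theta-\mathbb E_Pf)^2 .$$

Complete-case analysis gives $\mathcal R_m(v)\le1/\varepsilon$ for $m\ge2$. A budget that permits uniformly efficient estimation gives $\mathcal R_m(v)\le v$.

*Remark 1 (The neighborhood).* If $P=P_0$ were known, a single call would return $\theta$. The neighborhood $\mathcal N_N$ requires the estimator to tolerate a vanishing amount of misspecification in the regressions. This is a weak form of the robustness that RAY provides.

### 1.1 Related work

**Efficiency with incomplete data.** Berrett (2024) proves a local asymptotic minimax bound for nonmonotone designs and attains it under smoothness conditions. His Proposition 7 gives the efficient estimating function at a product law in terms of the full Hoeffding decomposition. Xu et al. (2025, Theorem 5(i)) show that regressions on the observed patterns suffice when the family is intersection-closed. Prediction-powered and imputation-powered inference (Angelopoulos et al., 2023; Zhao and Candès, 2025) also combine a small number of supplied predictions. These papers do not bound from below the number of regressions needed. Our black-box formulation is in the spirit of Balakrishnan, Kennedy and Wasserman (2023), who restrict the accuracy of nuisance estimates rather than access to them.

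**Approximate inclusion–exclusion.** Linial and Nisan (1990) and Kahn, Linial and Samorodnitsky (1996) related truncated inclusion–exclusion to polynomial approximation of the OR function. Buhrman, Cleve, de Wolf and Zalka (1999) found the sharp order of the degree. The closest lower bound that we know is in the preprint arXiv:2612.23797, which shows that estimating the size of a union of $n$ sets can require $2^{\Omega(\sqrt n)}$ adaptive intersection queries. It concerns a numerical approximation problem, with no sampling model or efficiency bound.

**Degree, sparsity and queries.** Sherstov (2022) constructed bounded-width formulas in disjunctive normal form (DNF) with nearly maximal approximate degree. His theorem is the combinatorial input to our main result. Passing from degree to sparsity by a random choice among copies of each variable is a known technique (Krause and Pudlák, 1997; see also Chattopadhyay, Dahiya and Lovett, 2025). Montanaro and Shao (2023) use dual polynomials to prove query lower bounds for functions of sparse matrices. Our new ingredient is Proposition 3, which turns such dual objects into a statistical lower bound for all adaptive, nonlinear estimators.

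### 1.2 Contributions

**Designs on which the hierarchy cannot be substantially shortened.** Theorem 2 gives designs of polynomial size on which $2^{p^{1-\delta}}$ calls per unit yield no first-order minimax gain over complete cases. The full hierarchy reduces the risk from $\varepsilon^{-1}$ to at most $\varepsilon^{-\delta}$.

**The cost in terms of the number of patterns.** For $2^{-cK}\le\varepsilon\le K^{-2}$, Theorems 1 and 3 determine the logarithm of the worst-case budget up to a constant factor. The upper bound uses a fixed selection of regressions that depends only on the design.

**Converses to intersection-closedness.** At $P_0$, oracle RAY is efficient for all targets only if the pattern family is intersection-closed, whatever the pattern probabilities (Proposition 1). For arbitrary estimators, a quasi-polynomial budget gives bounded inefficiency over all pattern probabilities of size at least $K^{-3}$ exactly when the closure has quasi-polynomial size (Corollary 1).

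### 1.3 Organization and notation

Section 2 constructs estimators, Section 3 states the lower bounds, and Section 4 discusses their scope. All proofs are in the Appendix. Logarithms are to base 2. Norms and inner products of functions are those of $L^2(P_0)$.

## 2 Estimation with a selected hierarchy

### 2.1 A motivating example

In the *leave-one-out design*, a unit is complete with probability $\varepsilon$ and otherwise misses one uniformly chosen modality. There are only $K=p$ incomplete patterns, but the closure contains all $2^p-1$ nonempty sets. For $p\ge3$ the family is not intersection-closed. We will see that when $\varepsilon=p^{-2}$ and $p$ is even, the budget needed for near-efficiency is $2^{\Theta(\sqrt{p\log p})}$.

### 2.2 Exactness and the closure

On pattern $r$, the oracle RAY estimating function, before tuning, is
$$\rho_r=\sum_{s\subseteq r}\lambda_s^{-1}\sum_{t\in\mathcal Q,\ t\subseteq s}(-1)^{|s|-|t|}\mathcal A_t\bar f .$$
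Its variance exceeds $V(f)$ by $\sum_r\pi_r\|\mathcal A_r\mathcal M^{-1}\bar f-\rho_r\|^2$ (Xu et al., 2025, Proposition 2). No choice of pattern probabilities can compensate for a missing intersection.

**Proposition 1 (Exact converse).** *For any design, oracle RAY has variance $V(f)$ at $P_0$ for every $f\in L^2(P_0)$ if and only if $\mathcal Q$ is intersection-closed.*

To go further we allow regressions on sets that are not observed patterns. Given a collection $\mathcal S$ of sets and coefficients $c_s$, define
$$G_r=\sum_{s\in\mathcal S}c_s\mathcal A_{r\cap s}\bar f,\qquad 
\psi=G_R+\frac{\mathbb I(R=[p])}{\varepsilon}\Big(\bar f-\sum_{r\in\mathcal Q}\pi_rG_r\Big),\qquad 
\hat\theta=\theta_0+\frac1N\sum_{i=1}^N\psi_i. \tag{1}$$
This estimator has budget at most $(K+1)|\mathcal S|+2$. Like RAY, it remains unbiased if each $G_r$ is replaced by any fixed integrable function of $Z_r$.

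**Lemma 1.** *Let $w(u)=\sum_{s\in\mathcal S}c_s\mathbb I(u\subseteq s)$, and suppose that $|1-\lambda_uw(u)|\le\eta$ for all nonempty $u$. Then, for every $f$, $N$ and $P\in\mathcal N_N$, the estimator (1) is unbiased and*
$$N\operatorname{Var}\hat\theta\le(1+N^{-1/3})(1+\eta^2/\varepsilon)\,V(f).$$

It therefore suffices to approximate $1/\lambda_u$. Draw patterns independently from the design, and let $\mathcal G$ be the set of patterns seen before the first complete one. The first pattern that contains $u$ is complete with probability $\varepsilon/\lambda_u$. With $x_r=\mathbb I(u\subseteq r)$, this says
$$\frac1{\lambda_u}=\frac1\varepsilon\,\mathbb E\prod_{r\in\mathcal G}(1-x_r). \tag{2}$$
Expanding the product gives the following form of the known product-law solution (Berrett, 2024).

**Proposition 2.** *For every design and every $v>0$, $\mathcal R_m(v)\le v$ whenever $m\ge|\overline{\mathcal Q}|+1$. In particular, this holds for $m=2^p$.*

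### 2.3 A sparse hierarchy

Approximating the product in (2) reduces the budget when there are few patterns.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every design with $K$ incomplete patterns and $\varepsilon\le1/2$, some estimator of the form (1) has budget at most $2^{C\sqrt{K\log(1/\varepsilon)}}$ and satisfies*
$$N\operatorname{Var}\hat\theta\le(1+N^{-1/3})(1+\varepsilon)\,V(f)$$
*for all $f$, $N$ and $P\in\mathcal N_N$. Its sets and coefficients depend only on the design.*

## 3 Lower bounds on the regression budget

### 3.1 When incomplete units give no gain

Theorem 1 does not improve on the budget $2^p$ once $K$ is of order $p^2$. Our main result shows that, for polynomially many patterns, the exponent $p$ cannot be replaced by any smaller power of $p$.

**Theorem 2.** *For every $\delta\in(0,1)$ there is an integer $k$ such that, for all sufficiently large $p$, there is a design on $p$ modalities with the following properties.*

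*(a) It has at most $p^k$ incomplete patterns. They are equally likely, and each misses at most $k$ modalities. The complete-case probability is $\varepsilon=(4p^k)^{-1/\delta}$.*

*(b) With budget $2^p$,*
$$\mathcal R_{2^p}(\varepsilon^{-\delta})\le\varepsilon^{-\delta}.$$

*(c) As $p\to\infty$, uniformly over budgets $2\le m\le2^{p^{1-\delta}}$,*
$$\mathcal R_m(\varepsilon^{-\delta})=\frac{1-o(1)}{\varepsilon}.$$

Part (c) covers every truncation, aggregation or data-driven selection of RAY components that stays within the budget. It also covers estimators that are biased or nonlinear in the regressions.

*Remark 2 (Intersection-closed designs).* Parts (b) and (c) remain true if up to half of the probability of each incomplete pattern is moved onto $\overline{\mathcal Q}\setminus\mathcal Q$; see Appendix C.2. They therefore also hold for designs, with more patterns, on which RAY is exactly efficient.

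### 3.2 Dependence on the number of patterns

The leave-one-out design shows that the exponent in Theorem 1 has the correct order.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large even $K$ and all $2^{-cK}\le\varepsilon\le K^{-2}$. In the leave-one-out design with $p=K$, for $v=2K$,*
$$\mathcal R_m(v)\ge\tfrac14\,\varepsilon^{-1/4}\,v\qquad\text{whenever } m\le2^{c\sqrt{K\log(1/\varepsilon)}} .$$

A constant-factor change in $\log m$ thus moves the inefficiency from a power of $1/\varepsilon$ to at most $1+\varepsilon$.

### 3.3 A bound for every pattern family

**Definition 2.** The *breadth* $b$ of $\mathcal Q$ is the largest number of patterns $r_1,\dots,r_b\in\mathcal Q$ for which there are modalities $j_1,\dots,j_b$ with $j_i\notin r_{i'}$ exactly when $i=i'$.

**Theorem 4.** *Every pattern family satisfies $|\overline{\mathcal Q}|\le(K+1)^b$. If $b\ge2$, there is a design with support $\mathcal Q$ and all probabilities at least $K^{-3}$ such that, for $v=2K$,*
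$$\mathcal R_m(v)\ge\frac K{16}\,v\qquad\text{whenever } m\le K^{-3}\,2^{c\sqrt b},$$
*where $c>0$ is an absolute constant.*

**Corollary 1 (Quasi-polynomial converse).** *For a sequence of pattern families with $K\to\infty$, the following are equivalent.*

*(i) $|\overline{\mathcal Q}|\le2^{(\log K)^{O(1)}}$.*

*(ii) There are budgets $m\le2^{(\log K)^{O(1)}}$ and a constant $C$ such that $\mathcal R_m(v)\le Cv$ for all $v>0$ and all designs with support $\mathcal Q$ and probabilities at least $K^{-3}$.*

In this sense, the only tractable families are those contained in a moderately larger intersection-closed family. The power $1/2$ of $b$ in Theorem 4 cannot be increased, by Theorem 1 applied to the leave-one-out family.

### 3.4 The common argument

All three lower bounds follow from one statement about signed weights on the Hoeffding components.

**Proposition 3.** *Fix a design and a nonempty set $J\subseteq[p]$. Let $(\sigma_\alpha)_{\alpha\in\mathfrak A}$ be a finite family of real functions on the nonempty subsets of $J$. Suppose that:*

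*(i) $\sum_u|\sigma_\alpha(u)|=1$ and $\sum_u\sigma_\alpha(u)\ge\Delta>0$ for every $\alpha$;*

*(ii) $\lambda_u\ge1/v$ whenever $\sigma_\alpha(u)\ne0$;*

*(iii) if $s\subseteq r\in\mathcal Q$ and $r\not\supseteq J$, then $\sum_{u\subseteq s}\sigma_\alpha(u)\ne0$ for at most a fraction $\varrho$ of the indices $\alpha$.*

*Then, for every $m$,*
$$\mathcal R_m(v)\ge\frac{\Delta^2}{\lambda_J+|J|\,m\varrho}. \tag{3}$$

The proof uses a random target that is a sum of independent Gaussian fields, one for each $\alpha$. The variances of its Hoeffding components are given by $|\sigma_\alpha|$, and the law is perturbed in a direction given by the signs of $\sigma_\alpha$. By (iii), a call is uncorrelated with all but a fraction $\varrho$ of the pieces of the score of a unit that does not observe all of $J$. Such a unit becomes informative only after many calls.

## 4 Discussion

Under independent modalities the efficient estimating function is explicit, yet a design with polynomially many patterns can make its efficiency unattainable with $2^{p^{1-\delta}}$ regression evaluations per unit. A scalable version of RAY with a uniform efficiency guarantee must restrict the targets or the designs, or use other information about the target.

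The results have two limitations. First, the lower bounds are worst-case statements. The hard targets are high-order interactions and are step functions on a grid that is refined as $N$ grows. They do not preclude efficiency for a fixed smooth target or for targets of low interaction order.

Second, we do not know whether the budget in Theorem 2(c) can be raised to $2^{\Omega(p)}$. The product in (2) is the negation of a DNF with at most $K$ terms in the variables $\mathbb I(j\notin u)$. If all these formulas have $1/3$-approximate degree at most $D$, standard error reduction and Lemma 1 give near-efficiency with budget $Kp^{O(D\log(1/\varepsilon))}$. Such an improvement would therefore produce polynomial-size DNFs of approximate degree $\Omega(p/\log^2p)$, which is more than Sherstov's theorem provides.

# Appendix

## A Proofs for the estimators

### A.1 Proof of Proposition 1

Sufficiency is Theorem 5(i) of Xu et al. (2025). Conversely, suppose that $\mathcal Q$ is not intersection-closed. Then there are $r',r''\in\mathcal Q$ such that $u=r'\cap r''$ is nonempty and not in $\mathcal Q$. Let $r$ be minimal among the patterns containing $u$, and take a nonzero $f\in\mathcal H_u$.

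In the definition of $\rho_r$, a term is nonzero only if $u\subseteq t\subseteq s\subseteq r$ with $t\in\mathcal Q$. Minimality forces $t=s=r$, so $\rho_r=f/\lambda_r$. On the other hand, $\mathcal A_r\mathcal M^{-1}f=f/\lambda_u$.

Since $r\supsetneq u$, one of $r',r''$ contains $u$ but not $r$. Hence $\lambda_u>\lambda_r$, and the excess variance is positive. ∎

### A.2 Proofs of Lemma 1 and Proposition 2

By MCAR, $\mathbb E[\psi\mid Z]=\bar f(Z)$, which gives unbiasedness. Put $g=\sum_sc_s\mathcal A_s\bar f$ and $e=\bar f-\mathcal Mg$. Independence under $P_0$ gives $G_r=\mathcal A_rg$. Therefore
$$\mathbb E_{P_0}\psi^2=\langle g,\mathcal Mg\rangle+2\langle g,e\rangle+\frac{\|e\|^2}\varepsilon=V(f)-\langle e,\mathcal M^{-1}e\rangle+\frac{\|e\|^2}\varepsilon .$$
The components of $e$ are $(1-\lambda_uw(u))f_u$ for $u\ne\emptyset$, so $\|e\|^2\le\eta^2\|\bar f\|^2\le\eta^2V(f)$. Finally, $\operatorname{Var}_P\psi\le(1+N^{-1/3})\mathbb E_{P_0}\psi^2$. This proves Lemma 1.

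For Proposition 2, expand (2). A product of variables $x_r$ is the indicator that $u$ lies in the intersection of the corresponding patterns, with the empty product corresponding to $[p]$. We may thus take $\mathcal S=\overline{\mathcal Q}$ and $\eta=0$. Every set $r\cap s$ then belongs to $\overline{\mathcal Q}\cup\{\emptyset\}$, so $|\overline{\mathcal Q}|+1$ calls per unit suffice. ∎

### A.3 Proof of Theorem 1

Put $L=\log(1/\varepsilon)\ge1$ and $\ell=\lceil2L\rceil+1\le4L$. If $\ell\ge K$, use the estimator of Proposition 2, whose budget is at most $2^K+1\le2^{\sqrt{K\ell}}+1$. Assume from now on that $\ell<K$.

*Step 1: construct a univariate polynomial.* We follow the known constructions for OR (Buhrman et al., 1999; Sherstov, 2020), keeping track of the coefficients. Let $T_d$ be the Chebyshev polynomial of degree $d$. For $1\le i\le\ell$ put
$$d_i=\lceil\sqrt{K/i}\,\rceil\le2\sqrt{K/i},\qquad \beta_i=\frac Ki\sin^2\frac{\pi}{4d_i}\le1 .$$
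The polynomial $T_{d_i}(1-2\beta_iy)$ is bounded by 1 in absolute value on $[0,1]$, equals 1 at $y=0$, and vanishes at $y=i/K$.

Let $D$ be the polynomial of degree $d_\ell$ with
$$D(\sin^2\vartheta)=\frac{\sin((2d_\ell+1)\vartheta)}{(2d_\ell+1)\sin\vartheta}.$$
Then $D(0)=1$, $|D|\le1$ on $[0,1]$, and $|D|\le1/2$ on $[\ell/K,1]$. Define
$$\Phi(y)=D(y)^\ell\prod_{i=1}^\ell T_{d_i}(1-2\beta_iy).$$
Its degree is at most $6\sqrt{K\ell}$. It satisfies $\Phi(0)=1$, $|\Phi|\le1$ on $[0,1]$, and $|\Phi(i/K)|\le2^{-\ell}$ for $1\le i\le K$.

The coefficients of $\Phi$ in the basis $T_j(1-2y)$ are at most 2 in absolute value. The absolute monomial coefficients of $T_j(1-2y)$ sum to $T_j(3)\le6^j$. Hence those of $\Phi$ sum to at most $3\cdot6^{6\sqrt{K\ell}}$.

*Step 2: approximate $1/\lambda_u$.* For $x\in\{0,1\}^K$ set
$$w_0(x)=\frac1\varepsilon\,\mathbb E\,\Phi\Big(\frac1K\sum_{r\in\mathcal G}x_r\Big).$$
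At $x_r=\mathbb I(u\subseteq r)$, identity (2) gives $|w_0-1/\lambda_u|\le2^{-\ell}/\varepsilon\le\varepsilon/2$. As a polynomial in $x$, $w_0$ has absolute coefficient sum $W\le3\cdot6^{6\sqrt{K\ell}}/\varepsilon$.

*Step 3: sparsify.* We use the standard sampling argument (Grolmusz, 1997). Draw $n=\lceil8(K+2)W^2/\varepsilon^2\rceil$ monomials of $w_0$ independently, with probabilities proportional to their absolute coefficients. Let $w$ be $W$ times their signed average. By Hoeffding's inequality, for each $x$,
$$\mathbb P\{|w(x)-w_0(x)|>\varepsilon/2\}\le2e^{-(K+2)}.$$
A union bound over the $2^K$ values of $x$ shows that some realization satisfies $|w-1/\lambda_u|\le\varepsilon$ for all $u$.

Each monomial has the form $\mathbb I(u\subseteq s)$, so Lemma 1 applies with $\eta=\varepsilon$. The budget is at most $(K+1)n+2$. Since $L\le\ell\le\sqrt{K\ell}$, this is $2^{O(\sqrt{KL})}$. ∎

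## B Proof of Proposition 3

Fix $\kappa\in(0,1)$ and $S>0$. The construction uses a grid size $q$. In Steps 1–4, $N$ is fixed and $q\to\infty$.

*Step 1: draw the target and the law.* Divide $[0,1]$ into $q$ equal cells, and write $z_j\sim z_j'$ when two points share a cell. For each $\alpha\in\mathfrak A$ and nonempty $u\subseteq J$, take an independent array of independent standard normal variables indexed by $[q]^u$. Center it along each coordinate and regard the result as a step function $\xi_{\alpha,u}(z_u)$. Then $\xi_{\alpha,u}\in\mathcal H_u$ and
$$\operatorname{Cov}\{\xi_{\alpha,u}(z_u),\xi_{\alpha,u}(z_u')\}=\prod_{j\in u}\Big\{\mathbb I(z_j\sim z_j')-\frac1q\Big\}. \tag{4}$$
In particular, any fixed number of distinct array entries have covariance matrix $I+O(1/q)$. Throughout this proof, variances and covariances refer to the arrays, with the arguments held fixed.

With $\omega_{\alpha,u}=(|\sigma_\alpha(u)|/|\mathfrak A|)^{1/2}$, define
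$$f=\kappa\sum_{\alpha,u}\omega_{\alpha,u}\xi_{\alpha,u},\qquad 
h_\alpha=\sum_u\operatorname{sign}\{\sigma_\alpha(u)\}\,\omega_{\alpha,u}\xi_{\alpha,u},\qquad h=\sum_\alpha h_\alpha .$$
Then $\operatorname{Var}h(z)\le1$, and
$$\operatorname{Cov}\{f(z),h(z)\}\to\gamma:=\frac\kappa{|\mathfrak A|}\sum_{\alpha,u}\sigma_\alpha(u)\ge\kappa\Delta .$$

Let $\mu$ be a smooth density on $[-1,1]$ that vanishes at the endpoints and has finite Fisher information $I_\mu$. Draw $t$, independently of the arrays, so that $\sqrt N\,t/S$ has density $\mu$. For a linear functional $X$ of the arrays write
$$\mathcal E(X)=\exp\{tX-\tfrac12t^2\operatorname{Var}X\}.$$
Given $t$, this has mean 1, and $\mathbb E[\mathcal E(X)\mathcal E(X')\mid t]=\exp\{t^2\operatorname{Cov}(X,X')\}$. Put $e(z)=\mathcal E(h(z))$, and let $P_t$ have density $e/\mathcal A_\emptyset e$.

*Step 2: locate the target.* Each centered array is a standard Gaussian vector in a space of dimension $(q-1)^{|u|}$. By the law of large numbers, $\langle\xi_{\alpha,u},\xi_{\alpha',u}\rangle\to\mathbb I(\alpha=\alpha')$ in probability. By (i) and (ii), $\|f\|^2\to\kappa^2$, and $V(f)$ converges to a number at most $\kappa^2v$. Thus $f\in\mathcal F(v)$ with probability tending to one.

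Given $t$, the variables $e(z)$ and $f(z)e(z)$ have means $1$ and $t\operatorname{Cov}\{f(z),h(z)\}$, and bounded moments of every order. By (4), the Gaussian pairs $(f,h)$ at two independent uniform points are asymptotically independent. Hence the conditional variances of $\mathcal A_\emptyset e$ and $\mathcal A_\emptyset(fe)$ tend to zero, and
$$\mathcal A_\emptyset e\to1,\qquad \mathbb E_{P_t}f-\gamma t\to0\qquad\text{in probability.} \tag{5}$$

*Step 3: compare with a Gaussian shift experiment.* Fix a pattern $r$ and a point $z_r$. Let $z',z''$ be independent uniform completions of $z_r$. By (4), the three quantities
$$\operatorname{Cov}\{h(z'),h(z'')\},\qquad \operatorname{Cov}\{h(z'),\mathcal A_rh(z_r)\},\qquad \operatorname{Var}\mathcal A_rh(z_r)$$
are bounded and converge in probability to the same limit, $\sum_\alpha\sum_{u\subseteq r}\omega_{\alpha,u}^2$. Expanding the square therefore gives
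$$\mathbb E\{\mathcal A_re(z_r)-\mathcal E(\mathcal A_rh(z_r))\}^2\to0. \tag{6}$$

Take as base measure the law under which $t$, the arrays and a sample from $P_0$ are independent. When the sample comes from $P_t$, the joint law of these three objects has density
$$\Lambda=\prod_{i=1}^N\frac{\mathcal A_{R_i}e(Z_i)}{\mathcal A_\emptyset e}.$$
Define the *shift experiment* by the probability density
$$\Lambda'=\mathcal E(H),\qquad H=\sum_{i=1}^N\mathcal A_{R_i}h(Z_i).$$

Call the sample *separated* if no two units share a cell in any commonly observed coordinate. This has probability $1-O(1/q)$. For a separated sample, the summands of $H$ have pairwise covariances $O(1/q)$. Together with (5) and (6), this shows that $\Lambda-\Lambda'\to0$ in probability under the base measure.

Since $\operatorname{Var}H\le N^2$, we have $\mathbb E\Lambda'^2\le\exp(S^2N)$, uniformly in $q$. The total variation distance between the two experiments is $\mathbb E(\Lambda'-\Lambda)_+$, which therefore tends to zero by uniform integrability.

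*Step 4: bound the information in adaptive calls.* In the shift experiment, the sample and the estimator's random seed are independent of $t$. Condition on both. The arrays are then Gaussian with their original covariance, and any linear functional $X$ has mean $t\operatorname{Cov}(X,H)$.

Each call reveals a linear functional. Apply Gram–Schmidt in the order of the calls, discarding linearly dependent ones. Given the earlier answers, the $l$th standardized functional $U_l$ has law $N(ta_l,1)$, where $a_l=\operatorname{Cov}(U_l,H)$ is determined by those answers. The Fisher information for $t$ is thus $\mathbb E\sum_la_l^2$. The sum $\sum_la_l^2$ is the squared norm of the projection of $H$ onto the span of the calls. We bound it for every possible list of at most $mN$ calls.

Suppose the sample is separated, and first use the inner product $(\cdot,\cdot)$ in which distinct array entries are exactly orthonormal. Write
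$$H=\sum_{i,\alpha}H_{i,\alpha},\qquad H_{i,\alpha}=\mathcal A_{R_i}h_\alpha(Z_i).$$
The $H_{i,\alpha}$ involve disjoint sets of entries. They are therefore orthogonal, and each has squared norm at most $1/|\mathfrak A|$.

For a call $(s,y_s)$, let $s_i=\{j\in s\cap R_i\cap J:y_j\sim Z_{ij}\}$. Then
$$\big(\mathcal A_sf(y_s),H_{i,\alpha}\big)=\frac\kappa{|\mathfrak A|}\sum_{u\subseteq s_i}\sigma_\alpha(u). \tag{7}$$
By separation the sets $s_i$ are disjoint, so at most $|J|$ of them are nonempty. If $R_i\not\supseteq J$, condition (iii) says that (7) is nonzero for at most $\varrho|\mathfrak A|$ indices $\alpha$.

Call $(i,\alpha)$ *active* if $R_i\supseteq J$ or if (7) is nonzero for some call. Inactive terms are orthogonal to every call and do not affect the projection. Its squared norm is therefore at most
$$\frac{\#\{\text{active pairs}\}}{|\mathfrak A|}\le\#\{i:R_i\supseteq J\}+mN|J|\varrho .$$

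The calls and $H$ involve at most $(m+1)N|\mathfrak A|2^p$ array entries. By (4), the true covariance matrix of these entries is within $\zeta=O(1/q)$ of the identity in operator norm, uniformly over the calls. The norm of the projection is the supremum of $\operatorname{Cov}(X,H)/(\operatorname{Var}X)^{1/2}$ over the span of the calls. If this norm is $B$ for the orthonormal inner product, it is thus at most $(B+\zeta\sqrt N)/\sqrt{1-\zeta}$ for the true covariance.

For a sample that is not separated, use $\operatorname{Var}H\le N^2$. Averaging over the sample, the Fisher information is at most $NI+o(1)$, uniformly in $t$, where
$$I=\lambda_J+|J|m\varrho .$$
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the average Fisher information and the prior information. It applies here because the likelihood is a finite product of normal densities with bounded $a_l$. In the shift experiment, every $\hat t$ of budget $m$ therefore satisfies
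$$N\,\mathbb E(\hat t-t)^2\ge\frac1{I+I_\mu/S^2+o(1)}. \tag{8}$$

*Step 5: return to the neighborhood.* Choose $q=q(N)$ so large that the errors and exceptional probabilities in Steps 2–4 are at most $1/N$, and let $N\to\infty$.

Put $\tau=N^{-1/3}/3$. Let $\tilde e$ be $e$ clipped to $[1-\tau,1+\tau]$, and let $\tilde P$ have density $\tilde e/\mathcal A_\emptyset\tilde e$. This density is within $2\tau/(1-\tau)\le3\tau$ of 1, so $\tilde P\in\mathcal N_N$. Since $|t|\le S/\sqrt N$ and $\operatorname{Var}h(z)\le1$,
$$\mathbb E\|e-\tilde e\|^2\le\tau^{-12}\sup_z\mathbb E\{e(z)-1\}^{14}=O(N^4N^{-7})=O(N^{-3}).$$
The densities of $P_t$ and $\tilde P$ thus differ by $O_p(N^{-3/2})$ in $L^2(P_0)$. Replacing $P_t$ by $\tilde P$ changes the joint law of $t$, the arrays and the $N$ observations by $o(1)$ in total variation. By (5), it also gives $\sqrt N(\mathbb E_{\tilde P}f-\gamma t)\to0$ in probability.

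*Step 6: conclude.* Suppose that, along a subsequence of $N$, estimators $\hat\theta$ of budget $m$ have worst-case normalized risk at most $\rho$. Let $\hat t$ be $\hat\theta/\gamma$ clipped to $[-S/\sqrt N,S/\sqrt N]$. With data from $\tilde P$,
$$\sqrt N|\hat t-t|\le\gamma^{-1}\sqrt N\,|\hat\theta-\mathbb E_{\tilde P}f|\;\mathbb I\{f\in\mathcal F(v)\}+Y_N,$$
where $0\le Y_N\le2S$ and $Y_N\to0$ in probability. Hence $N\mathbb E(\hat t-t)^2\le\rho/\gamma^2+o(1)$.

The loss $N(\hat t-t)^2$ is bounded by $4S^2$, so Steps 3 and 5 transfer this inequality to the shift experiment. Comparing with (8) gives
$$\rho\ge\frac{\kappa^2\Delta^2}{I+I_\mu/S^2}.$$
Letting $S\to\infty$ and $\kappa\to1$ proves (3). ∎

## C Proofs of the lower bounds

### C.1 Inputs from polynomial approximation

For $\varphi:\{0,1\}^n\to\{0,1\}$, let $\deg_\eta(\varphi)$ be the least degree of a real polynomial within $\eta$ of $\varphi$ at every point. A DNF has *width* $k$ if each of its terms is a conjunction of at most $k$ literals. We use two published results.

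**Fact 1** (Sherstov, 2022, large-error form of the main theorem). *For every $\delta'>0$ there are constants $k$ and $c'>0$ such that, for all sufficiently large $n$, some DNF $\varphi$ of width $k$ on $n$ variables satisfies $\deg_{1/2-1/n}(\varphi)\ge c'n^{1-\delta'}$.*

**Fact 2** (Buhrman et al., 1999; de Wolf, 2008). *There is an absolute constant $c_0>0$ such that $\deg_\eta(\mathrm{OR}_n)\ge c_0\sqrt{n\log(1/\eta)}$ for $2^{-n}\le\eta\le1/3$, and $\deg_{1/3}(\mathrm{OR}_n)\ge c_0\sqrt n$ for all $n\ge1$.*

**Lemma 2.** *Let $\varphi$ be nonconstant, let $0<\eta<1/2$, and put $d=\deg_\eta(\varphi)$. There is a function $\chi$ supported on $\varphi^{-1}(1)$ such that*
$$\sum_x|\chi(x)|=1,\qquad \sum_x\chi(x)\ge\frac\eta{1-\eta},$$
*and $\sum_x\chi(x)g(x)=0$ for every polynomial $g$ of degree less than $d$ that vanishes on $\varphi^{-1}(0)$.*

*Proof.* Linear programming duality gives a function $\chi_0$, orthogonal to all polynomials of degree less than $d$, with $\sum|\chi_0|=1$ and $\sum\chi_0\varphi>\eta$. Since $d\ge1$, we have $\sum\chi_0=0$. Thus $\chi_0$ has absolute mass at least $\eta$ on $\varphi^{-1}(0)$, and $\sum|\chi_0\varphi|\le1-\eta$. Take $\chi=\chi_0\varphi/\sum|\chi_0\varphi|$. The last assertion holds because $\varphi g=g$ for the polynomials in question. ∎

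### C.2 Proof of Theorem 2

*Step 1: construct the design.* Let $n=\lfloor p/4\rfloor$. Take $\varphi$ and $k$ from Fact 1 with $\delta'=\delta/2$. Apply Lemma 2 with $\eta=1/2-1/n$ to obtain $\chi$, with
$$d\ge c'n^{1-\delta/2},\qquad \sum_x\chi(x)\ge1-4/n .$$

Let $J$ consist of $4n$ modalities, labeled $(i,a,\beta)\in[n]\times\{0,1\}^2$. Any remaining modalities are always observed. For each term $\bigwedge_{i\in T}\{x_i=\beta_i\}$ of $\varphi$ and each $a\in\{0,1\}^T$, include the pattern whose missing set is
$$\{(i,a_i,\beta_i):i\in T\}.$$
These missing sets are nonempty and have size at most $k$, so there are $K\le p^k$ distinct incomplete patterns.

Put $v=4p^k$ and $\varepsilon=v^{-1/\delta}$, and give each incomplete pattern probability $(1-\varepsilon)/K\ge2/v$. Then $v=\varepsilon^{-\delta}$ and $\lambda_J=\varepsilon$. This proves (a), and (b) is Proposition 2.

*Step 2: define the signed weights.* For $\alpha,x\in\{0,1\}^n$, put
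$$D(\alpha,x)=\{(i,\alpha_i,x_i):i\in[n]\},\qquad u(\alpha,x)=J\setminus D(\alpha,x).$$
For fixed $\alpha$, the sets $u(\alpha,x)$ are nonempty and distinct. Set $\sigma_\alpha(u(\alpha,x))=\chi(x)$, and let $\sigma_\alpha$ be zero elsewhere. Condition (i) of Proposition 3 holds with $\Delta=1-4/n$.

If $\chi(x)\ne0$, then $x$ satisfies some term of $\varphi$. The pattern associated with that term and with $a=\alpha_T$ has its missing set inside $D(\alpha,x)$. It therefore contains $u(\alpha,x)$, which gives (ii).

*Step 3: verify the cancellation.* Let $s$ be contained in an incomplete pattern, and put $C=J\setminus s$. Then $C$ contains the missing set of that pattern, and
$$\sum_{u\subseteq s}\sigma_\alpha(u)=\sum_x\chi(x)\,\mathbb I\{C\subseteq D(\alpha,x)\}.$$
If two elements of $C$ have the same first index, the indicator is always zero. Otherwise the sum equals
$$\prod_{(i,a,\beta)\in C}\mathbb I(\alpha_i=a)\ \cdot\ \sum_x\chi(x)\prod_{(i,a,\beta)\in C}\mathbb I(x_i=\beta). \tag{9}$$

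The last product is a polynomial of degree $|C|$. It vanishes on $\varphi^{-1}(0)$, because its literals include a term of $\varphi$. If $|C|<d$, Lemma 2 shows that (9) is zero for every $\alpha$. If $|C|\ge d$, the first product is nonzero for a fraction $2^{-|C|}\le2^{-d}$ of the indices $\alpha$. Thus (iii) holds with $\varrho=2^{-d}$.

*Step 4: conclude.* Proposition 3 gives
$$\mathcal R_m(v)\ge\frac{(1-4/n)^2}{\varepsilon+pm2^{-d}} .$$
For $m\le2^{p^{1-\delta}}$ we have $pm2^{-d}=o(\varepsilon)$, since $d\ge c'n^{1-\delta/2}$ and $1/\varepsilon$ is polynomial in $p$. The matching upper bound $1/\varepsilon$ is attained by (1) with $\mathcal S$ empty. This proves (c).

For Remark 2, each original incomplete pattern keeps probability at least $1/v$, so (ii) still holds. Each added pattern lies inside an original incomplete pattern, so (iii) and $\lambda_J=\varepsilon$ are unchanged. ∎

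### C.3 Proofs of Theorems 3 and 4 and Corollary 1

**Lemma 3.** *Let $|J|=2n$ with $n\ge1$. Suppose that for each $j\in J$ there is a pattern $r_j$ with $r_j\cap J=J\setminus\{j\}$ and $\pi_{r_j}\ge1/v$. For $0<\eta\le1/3$ and $d=\deg_\eta(\mathrm{OR}_n)$,*
$$\mathcal R_m(v)\ge\frac{\{\eta/(1-\eta)\}^2}{\lambda_J+2nm2^{-d}} .$$

*Proof.* Label $J$ by $[n]\times\{0,1\}$, and take $\chi$ from Lemma 2 for $\mathrm{OR}_n$. For $\alpha,x\in\{0,1\}^n$, put
$$D(\alpha,x)=\{(i,\alpha_i):x_i=1\},\qquad \sigma_\alpha(J\setminus D(\alpha,x))=\chi(x).$$
For fixed $\alpha$ these subsets of $J$ are nonempty and distinct, so (i) of Proposition 3 holds with $\Delta=\eta/(1-\eta)$. If $\chi(x)\ne0$, then $D(\alpha,x)$ contains some $j$, and $J\setminus D(\alpha,x)\subseteq r_j$. This gives (ii).

If $s\not\supseteq J$, the set $C=J\setminus s$ is nonempty. The indicator of $C\subseteq D(\alpha,x)$ is either identically zero or equals
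$$\prod_{(i,a)\in C}\mathbb I(\alpha_i=a)\,x_i$$
with distinct indices $i$. This vanishes at $x=0$. The argument following (9) now gives (iii) with $\varrho=2^{-d}$, and Proposition 3 applies. ∎

*Proof of Theorem 3.* Apply Lemma 3 with $J=[p]$, $n=K/2$, $v=2K$ and $\eta=\varepsilon^{1/8}$. Here $\lambda_J=\varepsilon$. Put $L=\log(1/\varepsilon)$. For $c\le1$ and large $K$, Fact 2 applies and gives $d\ge(c_0/4)\sqrt{KL}$.

The hypotheses imply $\log K\le L/2$ and $L\le\sqrt c\,\sqrt{KL}$. Choose $c$ so that $c+\tfrac32\sqrt c\le c_0/4$. Then $Km2^{-d}\le\varepsilon$, and
$$\mathcal R_m(v)\ge\frac{\varepsilon^{1/4}}{2\varepsilon}.$$
Since $v\le2\varepsilon^{-1/2}$, this is at least $\varepsilon^{-1/4}v/4$. ∎

*Proof of Theorem 4.* Write a member of $\overline{\mathcal Q}$ as an intersection of as few incomplete patterns $r_1,\dots,r_l$ as possible, with $l=0$ for $[p]$. By minimality, for each $i$ some modality lies outside $r_i$ and inside all the others. Hence $l\le b$, and $|\overline{\mathcal Q}|\le(K+1)^b$.

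Now let $b\ge2$ and $n=\lfloor b/2\rfloor\ge b/3$. Choose $2n$ patterns and modalities as in Definition 2, and let $J$ be the set of these modalities. Give every other pattern probability $K^{-3}$, and divide the remaining probability equally among the chosen patterns.

There are at most $K-1$ other patterns. Thus $\lambda_J\le K^{-2}$, and each chosen pattern has probability at least $1/(2K)$. Apply Lemma 3 with $\eta=1/3$, for which $d\ge c\sqrt b$ with $c=c_0/\sqrt3$. If $m\le K^{-3}2^{c\sqrt b}$, then $2nm2^{-d}\le K^{-2}$. Therefore
$$\mathcal R_m(2K)\ge\frac{1/4}{2K^{-2}}=\frac K{16}\cdot2K .\qquad∎$$

*Proof of Corollary 1.* Proposition 2 shows that (i) implies (ii). Conversely, assume (ii) and let $K>16C$. By Theorem 4, either $b\le1$ or $c\sqrt b<\log(mK^3)$. In both cases $b\le(\log K)^{O(1)}$, and (i) follows from $|\overline{\mathcal Q}|\le(K+1)^b$. ∎
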